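# A SHORT PROOF OF TOTAL DUAL INTEGRALITY FOR STAR COLORINGS OF PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a path graph, consider the node sets that can be star colored with two colors. Hojny and Pfetsch proved that the natural inequality system for these sets is totally dual integral and thus describes their convex hull. In this note, we prove their theorem by writing down an optimal dual solution. Verifying it takes one node deletion, telescoping sums, and weak duality. We also give a self-contained proof of the other theorem of their article, which determines the graphs whose $k$-star colorable subgraph polytope, $k\ge 2$, is described by clique, packing, and nonnegativity inequalities.

## 1. Introduction

A *star coloring* of a graph gives different colors to adjacent nodes and uses at least three colors on every path with four nodes. The notion goes back to Grünbaum [6]. Hojny and Pfetsch [8] initiated the polyhedral study of star colorable induced subgraphs. For two colors, they use a projected model that only records which nodes are colored. Their main result on this model, [8, Theorem 20], states that its natural linear relaxation is totally dual integral (TDI) for path graphs.

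The aim of this note is a direct proof of that theorem. We impose the path constraints one at a time, from left to right. As the dual multiplier of a constraint, we take the amount by which it lowers the integer optimum. The only fact to check is that four consecutive constraints together lower the optimum by at most the positive part of the weight of their common node. This holds because deleting that node satisfies all four.

The proof in [8] constructs a dual solution by a greedy algorithm. It shows optimality by an induction with four cases for the last uncolored node, and it handles nonpositive weights by a separate reduction. The shortest alternative known to us notes that the constraint matrix has the consecutive ones property. Such matrices are totally unimodular, see Fulkerson and Gross [5], so the theorem of Hoffman and Kruskal [7] applies. This is quick to cite, but it leaves all the work to the cited results. Written out, it needs a proof that every subdeterminant is $0$ or $\pm1$, the existence of optimal basic solutions, and Cramer's rule. One can also transform the program into a network problem, following Veinott and Wagner [12], and use shortest path potentials.

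Our argument is closest to this last approach, and the idea of reading a dual solution off optimal values is classical. The values used below play the role of shortest path distances, and their differences are formed as in the greedy solution of Edmonds [4]. Optimal values of initial subpaths also occur in the induction of [8]. The simplification is that these values never have to be computed, or even shown to satisfy a recursion. Consequently, the proof needs no algorithm, induction, auxiliary network, or determinant, and it treats all real weights and all path lengths at once.

The article [8] contains one further theorem, [8, Theorem 12], on the unprojected polytope. Its proof there rests on a result of Januschowski and Pfetsch [9], on lifting of facets, and on a computer calculation. Partial colorings of $G$ are the stable sets of the Cartesian product of $G$ with a complete graph, so this theorem is related to the work of Chvátal [2] on perfect graphs and of Ravindra and Parthasarathy [11] on perfect products. Delle Donne and Marenco [3] describe the standard coloring polytope of block graphs. We prove the theorem without any of these results by decomposing a fractional point directly.

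Section 2 fixes the notation, and Section 3 contains the entire proof of the main theorem. Section 4, which is independent of Section 3, treats the unprojected polytope. Section 5 concludes the note.

## 2. Notation and basic definitions

Graphs $G=(V,E)$ are finite and simple, and $[n]:=\{1,\dots,n\}$. A *$k$-path* or *$k$-cycle* has $k$ nodes. For $w\in\mathbb R^V$ and $S\subseteq V$, we write $w(S):=\sum_{v\in S}w_v$ and $w_v^+:=\max\{w_v,0\}$.

A *$k$-star subcoloring* of $G$ is a star coloring of an induced subgraph with colors from $[k]$. Its incidence vector $x\in\{0,1\}^{V\times[k]}$ has $x_{vr}=1$ exactly if node $v$ has color $r$. The convex hull of these vectors is $\mathrm P_k^\star(G)$. The *projected polytope* $\mathrm R(G)\subseteq\mathbb R^V$ is the convex hull of the incidence vectors of the sets $S\subseteq V$ for which $G[S]$ has a star coloring with colors from $[2]$.

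## 3. Total dual integrality of the projected model for path graphs

Let $G$ be the path graph with consecutive nodes $1,\dots,n$. Its 4-paths are $P_i:=\{i-3,\dots,i\}$ for $4\le i\le n$. A node set can be star colored with two colors if and only if it contains no $P_i$. The linear relaxation studied in [8] and its dual are

$$
\begin{aligned}
\text{(P)}\quad &\max\Big\{\sum_{v=1}^n w_vy_v \;:\; \sum_{v\in P_i}y_v\le 3\ \ (4\le i\le n),\quad 0\le y_v\le 1\ \ (v\in V)\Big\},\\
\text{(D)}\quad &\min\Big\{\sum_{v=1}^n\lambda_v+3\sum_{i=4}^n\mu_i \;:\; \lambda_v+\sum_{i:\,v\in P_i}\mu_i\ge w_v\ \ (v\in V),\quad \lambda,\mu\ge0\Big\}.
\end{aligned}
$$

**Theorem 1** (Hojny and Pfetsch [8, Theorem 20]). *For every path graph $G$ and every $w\in\mathbb Z^V$, program (D) has an integral optimal solution; that is, the system in (P) is TDI. Moreover, this system is a complete linear description of $\mathrm R(G)$.*

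*Proof.* Let $w\in\mathbb R^V$. For each integer $i\ge0$, define

$$
f(i):=\max\{w(S) : S\subseteq V \text{ contains no 4-path } P_j \text{ with } j\le i\}.
$$

For $i\ge1$ and $v\in V$, set

$$
\mu_i:=f(i-1)-f(i),\qquad \lambda_v:=w_v^+-f(v-1)+f(v+3).
$$

Clearly $\mu_i\ge0$, and $\mu_i=0$ unless $4\le i\le n$.

The 4-paths through $v$ are the $P_i$ with $v\le i\le v+3$. Hence, if $S$ attains $f(v-1)$, then $S\setminus\{v\}$ is a candidate for $f(v+3)$. This gives $f(v+3)\ge f(v-1)-w_v^+$, that is, $\lambda_v\ge0$. Furthermore,

$$
\lambda_v+\sum_{i:\,v\in P_i}\mu_i=\lambda_v+f(v-1)-f(v+3)=w_v^+. \tag{1}
$$

As $w_v^+\ge w_v$, the pair $(\lambda,\mu)$ is feasible for (D).

Summing (1) over $v$ yields $\sum_v\lambda_v+4\sum_i\mu_i=\sum_v w_v^+=f(0)$. Subtracting $\sum_i\mu_i=f(0)-f(n)$, we obtain

$$
\sum_v\lambda_v+3\sum_i\mu_i=f(n).
$$

By definition, $f(n)$ is the value of a 0/1 solution of (P). By weak duality, both solutions are optimal.

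If $w$ is integral, then so are $f$, $\lambda$, and $\mu$, which proves the first assertion. The second follows because (P) has a 0/1 optimal solution for every real $w$, so every vertex of its feasible region is a 0/1 vector. □

**Example 2.** Let $n=6$ and $w=(3,5,4,6,2,7)$. Then $f(0)=\dots=f(3)=27$, $f(4)=24$, and $f(i)=23$ for $i\ge5$. Thus $(\mu_4,\mu_5,\mu_6)=(3,1,0)$ and $\lambda=(0,1,0,2,1,7)$. The dual value $11+3\cdot4=23$ is the weight of the feasible set $V\setminus\{3\}$.

## 4. Complete linear descriptions of the unprojected polytope

Now let $G$ be an arbitrary graph. Denote by $\mathrm Q_k(G)$ the polytope of all nonnegative $x\in\mathbb R^{V\times[k]}$ that satisfy the *packing* and *clique inequalities*

$$
\sum_{r\in[k]}x_{vr}\le1\quad(v\in V),\qquad \sum_{v\in C}x_{vr}\le1\quad(C\text{ a maximal clique},\ r\in[k]).
$$

By nonnegativity, the latter then hold for all cliques. Clearly $\mathrm P_k^\star(G)\subseteq\mathrm Q_k(G)$. A graph is *trivially perfect* if it has no induced 4-path or 4-cycle. A *diamond* is the graph on four nodes with exactly one nonadjacent pair.

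**Theorem 3** (Hojny and Pfetsch [8, Theorem 12]). *Let $k\ge2$. Then $\mathrm P_k^\star(G)=\mathrm Q_k(G)$ if and only if $G$ is trivially perfect and, in case $k\ge3$, has no induced diamond.*

We first derive the tree structure of trivially perfect graphs, which is due to Wolk [13].

**Lemma 4.** *Order the nodes of a trivially perfect graph $G$ by nonincreasing degree, and let $K(v)$ be the set of neighbors of $v$ that precede $v$.*

(a) *The set $K(v)\cup\{v\}$ is a clique.*

(b) *If $K(v)\neq\emptyset$ and $p$ is its last node, then $K(v)=K(p)\cup\{p\}$.*

(c) *If $G$ is connected, the first node $h$ is adjacent to all other nodes.*

*Proof.* Let $\Gamma[v]$ consist of $v$ and its neighbors. For adjacent $u$ and $v$, the sets $\Gamma[u]$ and $\Gamma[v]$ are nested. Otherwise, nodes $a\in\Gamma[u]\setminus\Gamma[v]$ and $b\in\Gamma[v]\setminus\Gamma[u]$ would give an induced 4-path or 4-cycle $a,u,v,b$. Thus $\Gamma[v]\subseteq\Gamma[u]$ for all $u\in K(v)$.

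This implies (a), and hence $K(v)\subseteq K(p)\cup\{p\}$. Conversely, if $u\in K(p)$, then $v\in\Gamma[p]\subseteq\Gamma[u]$, which proves (b). Finally, $\Gamma[v]\subseteq\Gamma[h]$ for every neighbor $v$ of $h$. So no edge leaves $\Gamma[h]$, and (c) follows. □

*Proof of Theorem 3.* **Necessity.** Suppose that $P\subseteq V$ induces a 4-path or 4-cycle. The vector with value $\frac12$ on $P\times[2]$ and $0$ elsewhere lies in $\mathrm Q_k(G)$. It violates the inequality $\sum_{v\in P}(x_{v1}+x_{v2})\le3$, which is valid for $\mathrm P_k^\star(G)$.

Next, suppose that $k\ge3$ and that $a,b,c,d$ induce a diamond with $a,b$ nonadjacent. Consider the following cyclic list of node-color pairs, taken from the support of the diamond inequality in [8]:

$$
(a,1),\ (a,2),\ (c,2),\ (c,3),\ (b,3),\ (b,1),\ (d,1).
$$

A star subcoloring cannot use two cyclically consecutive pairs, so it uses at most three of the seven. The vector with value $\frac12$ on these pairs and $0$ elsewhere lies in $\mathrm Q_k(G)$ and has sum $\frac72$. Hence it is not in $\mathrm P_k^\star(G)$.

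**Sufficiency.** Let $x$ be a vertex of $\mathrm Q_k(G)$, and choose a positive integer $N$ such that all $m_{vr}:=Nx_{vr}$ are integers. We construct sets $A_{vr}\subseteq[N]$ with

$$
|A_{vr}|=m_{vr},\qquad A_{vr}\cap A_{vs}=\emptyset\ \ (r\ne s),\qquad A_{ur}\cap A_{vr}=\emptyset\ \ (\{u,v\}\in E). \tag{2}
$$

Given these sets, each $t\in[N]$ defines a proper partial coloring in which $v$ has color $r$ if $t\in A_{vr}$. It is a star subcoloring, since the nodes of a properly bicolored 4-path induce a 4-path or a 4-cycle. The average of the $N$ incidence vectors is $x$, so $x\in\mathrm P_k^\star(G)$.

*Case $k=2$.* Call a pair of subsets of $[N]$ *spread* if they are disjoint or their union is $[N]$. We process the nodes in the order of Lemma 4. At node $v$, the elements available for color $r$ form the set

$$
F_r:=[N]\setminus\bigcup_{u\in K(v)}A_{ur}.
$$

We will choose $A_{vr}\subseteq F_r$ such that the remaining pair $(F_1\setminus A_{v1},F_2\setminus A_{v2})$ is spread.

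By Lemma 4(b), the pair $(F_1,F_2)$ is either $([N],[N])$ or the remaining pair of an earlier node, so it is spread. Lemma 4(a) and the clique inequalities give $|F_r|\ge m_{vr}$. Since also $m_{v1}+m_{v2}\le N$, it follows that $|F_1\cup F_2|\ge m_{v1}+m_{v2}$. Thus there are disjoint sets $A_{vr}\subseteq F_r$ of sizes $m_{vr}$: use elements outside $I:=F_1\cap F_2$ first, and fill up from $I$.

Among all such pairs of sets, take one for which $A:=A_{v1}\cup A_{v2}$ has the most elements in $I$. Then $I\subseteq A$ or $A\subseteq I$, since otherwise an element of $A\setminus I$ could be replaced by one of $I\setminus A$. If $I\subseteq A$, the remaining sets are disjoint. If not, then $I\neq\emptyset$, so $F_1\cup F_2=[N]$. In this case each element of $A$ lies in both $F_1$ and $F_2$ and is removed from only one of them, so the remaining sets still cover $[N]$.

*Case $k\ge3$.* Conditions (2) do not link different components, so let $G$ be connected, and let $h$ be as in Lemma 4(c). An induced 3-path in $G-h$ would form a diamond with $h$. Hence every component $C$ of $G-h$ is a clique. We treat these cliques separately and glue at $h$, as in the clique cutset argument of Chvátal [2].

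Fix disjoint sets $A_{hr}\subseteq[N]$ of sizes $m_{hr}$, which the packing inequality allows. For each $C$, form the bipartite multigraph on $C\cup\{h\}$ and $[k]$ with $m_{vr}$ edges between $v$ and $r$. All its degrees are at most $N$.

By Kőnig's theorem [10], its edges can be labeled from $[N]$ so that edges sharing an end have different labels. We recall the standard argument, see, e.g., Bondy and Murty [1]. To label a further edge $\{a,b\}$, take a label $\alpha$ missing at $a$ and a label $\beta$ missing at $b$. If $\alpha$ occurs at $b$, swap $\alpha$ and $\beta$ on the maximal path with these labels that starts at $b$. This path avoids $a$, since it enters the side of $a$ only by edges labeled $\alpha$. Now $\alpha$ is free for $\{a,b\}$.

Permute the labels so that the edges between $h$ and $r$ carry exactly the labels in $A_{hr}$, for every $r$. For $v\in C$, let $A_{vr}$ be the set of labels on the edges between $v$ and $r$. Every edge of $G$ lies in some $C\cup\{h\}$, so (2) holds. □

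## 5. Conclusions

For path graphs and two colors, the successive losses in the integer optimum give an optimal dual solution of the projected model. This single formula yields both total dual integrality and the complete linear description, and weak duality is the only duality statement needed. The characterization for the unprojected polytope follows from two half-integral points and an explicit decomposition into subcolorings, without lifting, perfect graph theorems, or computer calculations.
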